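# Phylogenetic regression with unknown shifts: the minimax precision on every binary tree

Claude

*Autonomous unpublished manuscript*

**Summary.** An association between a trait and an environmental variable may reflect adaptation, or a few unrelated shifts in the history of the trait. We ask how precisely a regression slope can be estimated when up to $K$ shifts, of unknown positions and sizes, are present. The tree is binary and otherwise arbitrary, and the predictor is any fixed vector. The noise is Brownian, or Ornstein–Uhlenbeck on an ultrametric tree, with known covariance. We determine the minimax error up to two universal constant factors, one on the error and one on $K$. It is an explicit function of the residual sums of squares obtained by fitting between about $K$ and $K^2$ shifts *to the predictor*. In particular, as $K$ grows, the error keeps the order it has without shifts if and only if a fixed fraction of the variation of the predictor survives a number of shifts of order $K^2$. The proof rests on a new orthonormal system of contrasts, in which the coefficients of $K$ shifts are controlled by $O(K)$ geometric sequences. We also give a simple confidence interval that is valid for arbitrary independent symmetric increments. In the Gaussian model, its length exceeds our upper bound by at most a factor of order $(\log 2K)^{3/2}$.

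## 1 Introduction

### 1.1 Motivations: Adaptation or Singular Events

Island and marine turtles are large. One explanation is that these habitats select for large size. Another is that size changed abruptly in a few lineages, for unrelated reasons, and that some of these lineages happen to live on islands or in the sea.

Bastide, Mariadassou and Robin (2017) developed a likelihood method to detect such abrupt changes, or *shifts*. On the turtle data, five freely placed shifts gave a higher likelihood than a model based on habitat. Once unexplained shifts are admitted, how much evidence about the effect of the environment is left in the data?

Removing the detected shifts does not settle the matter. Shifts that are too small to be detected can still bias a slope, and large ones can imitate the predictor exactly.

### 1.2 Regression on a Tree with Shifts

We regress a trait on a predictor $x$, with noise running along a phylogeny and at most $K$ shifts as a nuisance. Let $I_k$ be the generalized residual sum of squares of the best model with $k$ shifts *for $x$*. This is the least-squares criterion of Bastide et al., applied to the predictor instead of the trait. Without shifts, the standard error of the slope is $\sigma/\sqrt{I_0}$. We show that, with $K$ shifts, the role of $\sqrt{I_0}$ is taken by

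$$
\Psi_K=\sum_{i=0}^{\lceil\log_2K\rceil}\sqrt{\frac{i+1}{2^{i}}\;I_{\lceil K^2/2^i\rceil}}\;. \tag{1.1}
$$

### 1.3 Scope of this Article

**State of the Art.** Phylogenetic regression (Felsenstein, 1985; Grafen, 1989) and regime-based tests (Butler and King, 2004) assume that the mean of the trait is correctly specified. Ané (2008) showed that the effect of a single lineage cannot in general be estimated consistently. Maddison and FitzJohn (2015) presented unreplicated events as an unsolved challenge for tests of association between categorical characters. Uyeda et al. (2018) showed that such events also mislead regression on continuous traits.

Proposed remedies include counting character changes (Gardner and Organ, 2021), robust regression estimators (Adams et al., 2024), and the older method of disjoint pairwise comparisons (Read and Nee, 1995; Maddison, 2000). To our knowledge, none comes with a guarantee of optimal precision.

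The closest mathematical result concerns independent data. For $n$ Gaussian observations of which $K\le n/4$ have shifted means, Kotekal and Gao (2024) found the minimax rate $K/\{n\sqrt{\log(1+K^2/n)}\}$ for the common mean. They report an independent derivation by Carpentier and Verzelen for small $K/n$. Diakonikolas et al. (2026) study regression with independent observations and contaminated responses. On a tree, a single shift can alter most of the observations and most of the independent contrasts, so these results do not apply.

**Our contribution.** For a binary tree and Gaussian noise of known covariance, Theorem 4.1 shows that the minimax error $\rho_K$ satisfies

$$
\frac{\sigma}{\Psi_K}\;\lesssim\;\rho_K\;\lesssim\;\frac{\sigma}{\Psi_{MK}},
$$

where $M$ and the implied constants are universal. No condition is placed on the shape of the tree, the ratios of its branch lengths, the predictor, or the sizes of the shifts.

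The main difficulty is that the terms of (1.1) come from comparisons at different phylogenetic scales, which use the same branches. One shift could therefore bias all of them at once. Theorem 3.1 provides contrasts for which the total bias from each shift can be kept bounded.

Several ingredients are borrowed:

- Trigonometric estimators for shifted Gaussian means come from Cai and Jin (2010) and Kotekal and Gao (2024).
- Lower bounds by moment matching come from Lepski et al. (1999) and Cai and Low (2011).
- Haar-type bases on trees appear in Sharpnack et al. (2013) and Gorman and Lladser (2022). Ours is orthonormal for the phylogenetic covariance and balanced by electrical conductance.
- Sums such as (1.1) are familiar in nonlinear approximation (DeVore, 1998).

**Outline.** Section 2 presents the model. Section 3 treats identifiability and constructs the contrasts. Section 4 proves the main theorem and gives the distribution-free interval. Section 5 works out three consequences. The technical proof of Theorem 3.1 is in the Appendix.

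We write $a\lesssim b$ when $a$ is at most a universal constant times $b$, and $a\asymp b$ when also $b\lesssim a$. We set $1/0=\infty$.

## 2 Statistical Modeling

### 2.1 Probabilistic Model

**Tree and Trait.** Let $\mathcal T$ be a rooted binary tree with $n\ge2$ tips. Branch $e$ has length $\ell_e\ge0$, with $\ell_e>0$ on pendant branches. Let $T_e\in\{0,1\}^n$ indicate the tips below $e$, and put $V=\sum_e\ell_eT_eT_e^\top$. We observe

$$
Y=\mu\mathbf 1+\beta x+\sum_e\Delta_eT_e+\sigma E,\qquad E\sim\mathcal N(0,V). \tag{2.1}
$$

The tree, $\sigma>0$, $x\in\mathbb R^n$ and the integer $K\ge1$ are known. The parameters $\mu$, $\beta$ and $\Delta$ are fixed and unknown, and $\Delta$ has at most $K$ non-zero entries. A random predictor independent of $E$ is handled by conditioning, and the shifts may then depend on it in any way.

**Definition 2.1 (Minimax error).** The number $\rho_K$ is the infimum of the $r$ for which some estimator satisfies $\mathbb P(|\hat\beta-\beta|\le r)\ge0.95$ for all such $\mu,\beta,\Delta$.

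**Ornstein–Uhlenbeck.** Consider a stationary process with known selection strength $\alpha>0$ on an ultrametric tree of height $h$. Shifts of the optimum on a set of branches produce the same mean vectors as the corresponding $T_e$ (Bastide et al., 2017, Lemma 2.1). Give the branch running from time $t'$ to time $t$ the length $e^{-2\alpha(h-t)}-e^{-2\alpha(h-t')}$. The correlation matrix of the tips is then $e^{-2\alpha h}\mathbf 1\mathbf 1^\top+V$. The first term is a random intercept, which affects none of our arguments.

### 2.2 Contrast Point of View

Let $H$ be $\mathbb R^n$ modulo constant vectors, with the norm

$$
\|y\|^2=\min_\mu\,(y-\mu\mathbf 1)^\top V^{-1}(y-\mu\mathbf 1).
$$

In $H$, the noise $E$ is standard Gaussian. A *$k$-shift vector* is a linear combination of at most $k$ of the $T_e$. We define

$$
I_k=\min\{\|x-u\|^2:\ u\text{ is a }k\text{-shift vector}\}.
$$

A contrast $w$, with $w^\top\mathbf 1=0$, is represented in $H$ by $h=Vw$, since $\langle h,y\rangle=w^\top y$. The numbers $\langle h,T_e\rangle$ form a flow on the tree, conserved at every internal node. Each such flow comes from a unique $h$, and

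$$
\langle h,h'\rangle=\sum_e\ell_e\langle h,T_e\rangle\langle h',T_e\rangle .
$$

For a set $B$ of branches, let $H_B$ be the space of those $h$ whose flow vanishes outside $B$. Three facts follow:

- $H_B$ is the orthogonal complement of the shifts outside $B$.
- Disjoint sets of branches give orthogonal spaces.
- $H_B$ is the sum of the spaces attached to the connected components of $B$.

Let $\mathrm{RSS}_B(u)$ be the squared norm of the projection of $u$ on $H_B$. A *block* is a connected set of branches, and its *information* is $J(B)=\mathrm{RSS}_B(x)$. Thus $I_k$ is the least total information of the components left after deleting at most $k$ branches.

### 2.3 Electrical Point of View

View each branch as a resistor $\ell_e$, and ground the tips. We identify a connected set $B$ of nodes with the subtree that it induces. For $v\in B$, let $Z(B,v)$ be the effective resistance, within $B$, from $v$ to the tips of $\mathcal T$ in $B$. A unit current injected at $v$ is distributed among these tips. Let $\bar u(B,v)$ be the average of $u$ under that distribution.

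If $B$ and $B'$ are disjoint and joined by a branch $e=vv'$, then

$$
\mathrm{RSS}_{B\cup B'}(u)=\mathrm{RSS}_B(u)+\mathrm{RSS}_{B'}(u)+\frac{\{\bar u(B,v)-\bar u(B',v')\}^2}{Z(B,v)+\ell_e+Z(B',v')}. \tag{2.2}
$$

The last term is zero if one part contains no tip. This is the pruning identity behind the contrasts of Felsenstein (1985).

We also use two classical principles (Lyons and Peres, 2016, Chapter 2). By Thomson's principle, $Z$ is the least energy of a unit flow from $v$ to the tips. By Dirichlet's principle, $1/Z$ is the least energy of a potential equal to $1$ at $v$ and $0$ at the tips.

## 3 Identifiability and Structure of the Shifts

### 3.1 Identifiability of the Slope

**Proposition 3.1.** *The error $\rho_K$ is finite if and only if $I_{2K}>0$.*

*Proof.* If $I_{2K}=0$, every multiple of $x$ is a difference of two $K$-shift vectors. Arbitrarily distant slopes then give the same law.

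Otherwise, choose $q$ with $\mathbb P(\|E\|\le q)\ge0.95$. Take any $b$ such that $Y-bx$ is within $\sigma q$ of a $K$-shift vector. When $\|E\|\le q$, the true slope qualifies, and any qualifying $b$ satisfies $|b-\beta|\sqrt{I_{2K}}\le2\sigma q$. ∎

### 3.2 Independent Blocks

**Lemma 3.1 (Packing).** *For every $\theta>0$ there are an integer $N\ge0$ and $N$ branch-disjoint blocks of information at least $\theta$, together with $2N$ branches whose deletion leaves only components of information less than $\theta$.*

*Consequently, if $k\ge2$ and $I_k>0$, there are $\lfloor k/2\rfloor$ branch-disjoint blocks of information at least $I_k/k$.*

*Proof.* Visit the internal nodes from the tips to the root. At $v$, let $B_v$ consist of the branches below $v$ that are still connected to it. If $J(B_v)\ge\theta$, record $B_v$ and delete the two child branches of $v$. The recorded blocks are disjoint. Each final component is a single node or an unrecorded $B_v$, which proves the first claim.

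It follows that $I_{2N}<(2N+1)\theta$. For $\theta=I_k/k$, the inequality $N<\lfloor k/2\rfloor$ would give $I_k\le I_{2N}<I_k$. ∎

### 3.3 A Balanced System of Contrasts

The *conductance* of a branch is the effective conductance from its upper node, through that branch, to the tips below it. At each internal node, call the child branch of larger conductance *heavy* and the other one *light*, breaking ties arbitrarily.

We build a hierarchy of connected sets of nodes, called *clusters*, starting from $\mathcal T$. A cluster other than a single tip is split by removing one internal node, its *pivot*. The remaining components are its children. There are two kinds of cluster.

**Clades.** A clade consists of a node $v_1$ and all its descendants. Follow the heavy branches $v_1,v_2,\dots$ Let $c_s$ and $c_s'$ be the heavy and light conductances at $v_s$, and let $\delta_s$ be the distance from $v_1$ to $v_s$. The pivot is the first $v_s$ whose heavy branch is pendant or for which

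$$
(c'_1+\dots+c'_s)(\delta_s+1/c_s)>1/4. \tag{3.1}
$$

Its removal leaves two clades and, if $s>1$, a stretch.

**Stretches.** A stretch consists of consecutive nodes of such a path, called its *spine*, and the clades attached to them by light branches. Its *mass* is the sum of these light conductances. By construction, mass times spine length is at most $1/4$. The pivot is a spine node chosen so that the parts above and below it each have at most half of the mass. Its removal leaves one clade and at most two stretches.

**Contrasts.** For a cluster $C$, let $W_C$ be the orthogonal complement in $H_C$ of the spaces of its children. Then $H$ is the orthogonal sum of the $W_C$. Write $u^C$ for the projection of $u$ on $W_C$.

The dimension of $H_C$ is its number of tips minus one, so $\dim W_C\le2$. Let $S_C$ consist of the branches at the pivot and the branches leaving $C$. There are at most five. The space $W_C$ is orthogonal to every flow that vanishes on $S_C$, so

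$$
W_C\subset\operatorname{Span}\{T_e:e\in S_C\},\qquad |S_C|\le5. \tag{3.2}
$$

**Guards.** A cluster $C$ has at most two neighbouring nodes outside it. They are the pivots of ancestors of $C$ in the hierarchy, which we call the *guards* of $C$. The parent of $C$ is always a guard. With $d$ the graph distance in the hierarchy, put

$$
G_C(u)=\|u^C\|^2+\sum_{C'\text{ guard of }C}2^{-d(C,C')}\|u^{C'}\|^2 .
$$

A cluster guards at most three clusters at each distance, because those clusters are disjoint and each contains a neighbour of its pivot. Hence

$$
\sum_{C\text{ guarded by }C'}2^{-d(C,C')/2}\lesssim1\quad\text{for every }C'. \tag{3.3}
$$

**Theorem 3.1 (Geometric structure of shifts).** *There are universal constants $A\ge1$ and $\lambda\in(0,1)$ with the following property. For any $k$-shift vector $u$, the clusters with $u^C\ne0$ are covered by at most $14k$ disjoint vertical paths of the hierarchy. Each path, read from one of its ends as $C_1,C_2,\dots$, carries numbers $Q_j\ge0$ such that*

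$$
\|u^{C_j}\|^2\le AQ_j,\qquad Q_j\le A\,G_{C_j}(u),\qquad Q_{j+l}\le A\lambda^lQ_j\quad(l\ge0). \tag{3.4}
$$

We call these paths *geometric*. The coefficients along each of them lie under a geometric envelope, and wherever the envelope is large, the cluster or one of its guards reveals it. The proof is postponed to the Appendix.

**Corollary 3.1.** *Every $k$-shift vector satisfies $\sum_C\|u^C\|\lesssim\sqrt k\,\|u\|$.*

*Proof.* By (3.4), the sum along one path is $\lesssim\sqrt{G_{C_1}(u)}$. By (3.3), $\sum_CG_C(u)\lesssim\|u\|^2$. Apply the Cauchy–Schwarz inequality over the paths. ∎

## 4 Statistical Inference

### 4.1 Optimal Precision

**Theorem 4.1 (Minimax error).** *Let $M=4096$. In model (2.1), for every binary tree, every predictor and every $K\ge1$,*

$$
\frac{\sigma}{\Psi_K}\;\lesssim\;\rho_K\;\lesssim\;\frac{\sigma}{\Psi_{MK}}.
$$

**Remark 4.1.** The theorem gives $\rho_K\lesssim\sigma/\Psi_{MK}\lesssim\rho_{MK}$. Some factor on $K$ is needed with formula (1.1), since $\Psi_K$ may be positive while $I_{2K}=0$. We do not describe the error within a constant factor of this identifiability threshold, and we have not optimized the constants. The estimator of Section 4.3 serves to establish the rate. The interval of Section 4.4 is the one suited to applications.

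We take $\sigma=1$ in the proof.

### 4.2 Lower Bound

The next lemma shows that a mean vector can be hidden by far fewer shifts than are needed to reproduce it.

**Lemma 4.1.** *Let $v$ be a $k$-shift vector and $q\ge1$ an integer. There are random vectors $U,U'$, independent of $E$, each made of a random number of shifts with expectation $\lesssim\sqrt{qk}\,\|v\|$, such that in $H$*

$$
\mathrm{TV}(v+U+E,\;U'+E)\lesssim e^{-q/2}\|v\| .
$$

*Proof.* We first treat a real number $a$ and a standard normal variable $\xi$. We construct real variables $U,U'$, each non-zero with probability at most $8\sqrt q|a|$, such that

$$
\chi^2(a+U+\xi\,\|\,U'+\xi)\lesssim a^2e^{-q}. \tag{4.1}
$$

Let $R=\sqrt q/4$. If $|a|>R/2$, take $U=-a$ and $U'=0$.

Otherwise, we use Bernstein's inequality: a polynomial $P$ of degree at most $q$ satisfies $|P'(z)|\le q\,(R^2-z^2)^{-1/2}\sup_{[-R,R]}|P|$ for $|z|<R$. So the functional $P\mapsto P(a)-P(0)$ has norm at most $2q|a|/R$ on these polynomials. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu=\nu_+-\nu_-$ on $[-R,R]$ of that norm at most. Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have a common mass $p\le4\sqrt q|a|$.

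Give $a+U$ the law $(\delta_a+\nu_-)/(1+p)$ and $U'$ the law $(\delta_0+\nu_+)/(1+p)$. The measure $\delta_a-\delta_0-\nu$ has zero moments up to order $q$. Its moment of order $r>q$ is at most $3q|a|R^{r-1}$ in absolute value.

The density of $U'+\xi$ is at least $\phi/(1+p)$, with $\phi$ the normal density. For a compactly supported signed measure $\eta$, the Hermite expansion gives $\int(\phi*\eta)^2/\phi=\sum_r(\int z^rd\eta)^2/r!$. The left side of (4.1) is therefore at most

$$
\frac{9q^2a^2}{R^2}\sum_{r>q}\frac{R^{2r}}{r!}\le144\,qa^2\sum_{r>q}(e/16)^r\lesssim a^2e^{-q}.
$$

Now apply this construction independently along the orthogonal directions $v^C\neq0$, with $a=\|v^C\|$. By (3.2) and Corollary 3.1, the expected number of shifts is at most $40\sqrt q\sum_C\|v^C\|\lesssim\sqrt{qk}\|v\|$. Kullback–Leibler divergences add, and each is bounded by (4.1). Pinsker's inequality concludes. ∎

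*Proof of the lower bound in Theorem 4.1.* Put $L=\lceil\log_2K\rceil$ and $k_i=\lceil K^2/2^i\rceil$. Then $k_L\le K$ and $k_i\le3K^2/2^i$ for $i\le L$. Let $x_i$ be a best $k_i$-shift approximation of $x$. For $b>0$,

$$
bx=bx_L+\sum_{i=1}^Lv_i+b(x-x_0),\qquad v_i=b(x_{i-1}-x_i).
$$

Each $v_i$ is a $3k_i$-shift vector of norm at most $2b\sqrt{I_{k_i}}$, and $\|b(x-x_0)\|\le b\Psi_K$.

Apply Lemma 4.1 to each $v_i$ independently, with $q=i+1$, and let $U$ and $U'$ be the sums of the resulting vectors. Their expected numbers of shifts are $\lesssim bK\Psi_K$. Replacing one summand at a time gives

$$
\mathrm{TV}\big(b(x-x_L)+U+E,\;U'+E\big)\lesssim b\Psi_K .
$$

Write $bx_L=u'-u$, with $u$ and $u'$ made of at most $\lceil K/2\rceil$ shifts each. Consider two hypotheses: slope $b$ with shifts $u+U$, and slope $0$ with shifts $u'+U'$. The two laws in $H$ are at distance $\lesssim b\Psi_K$. Giving $\mu$ a uniform law on a growing interval makes the same bound hold in $\mathbb R^n$ in the limit. By Markov's inequality, each hypothesis uses more than $K$ shifts with probability $\lesssim b\Psi_K$.

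If $b\Psi_K$ is below a small universal constant, no estimator can be within less than $b/2$ of the slope with probability $0.95$ for all admissible parameters. Hence $\rho_K\ge b/2$. ∎

### 4.3 Upper Bound

For a block $B$ with $J(B)>0$, let $\hat\beta_B$ be the least-squares slope computed in $H_B$. It has variance $\sigma^2/J(B)$ and is unaffected by shifts outside $B$. Disjoint blocks give independent estimates. The following single-scale bound adapts the Fourier method of Kotekal and Gao (2024).

**Lemma 4.2.** *If there are $N\ge64K$ branch-disjoint blocks of information at least $\theta$, then*

$$
\rho_K\le\frac{8\pi K}{N\sqrt{\theta\log(1+K^2/N)}}.
$$

*Proof.* Let $X_B=\sqrt\theta\,\hat\beta_B$, which has variance $s_B^2\le1$. Put

$$
f(\omega)=N^{-1}\sum_B\exp(\mathrm i\omega X_B+\omega^2s_B^2/2).
$$

The mean of $f(\omega)$ is within $2K/N$ of $\exp(\mathrm i\omega\sqrt\theta\beta)$, and its variance is at most $(e^{\omega^2}-1)/N$. Let $t^2=\log(1+K^2/N)$ and $\omega_j=t2^{-j}$ for $j\ge0$. By convexity, the variance at $\omega_j$ is at most $4^{-j}K^2/N^2$. By Chebyshev's inequality, with probability at least $26/27$, the point $\sqrt\theta\beta$ belongs to

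$$
\{z:\ |f(\omega_j)-e^{\mathrm i\omega_jz}|\le8K/N\text{ for all }j\ge0\}.
$$

Two points $z,z'$ of this set satisfy $|e^{\mathrm i\omega_j(z-z')}-1|\le16K/N\le1/4$ for all $j$. If $t|z-z'|>\pi$, some $\omega_j|z-z'|$ lies in $(\pi/2,\pi]$, which is impossible. The case $j=0$ then gives $t|z-z'|\le8\pi K/N$. ∎

*Proof of the upper bound in Theorem 4.1.* Put $K'=MK$, $L=\lceil\log_2K'\rceil$ and $\Psi=\Psi_{K'}$, which we may assume positive. Fix an integer $D$ with $\lambda^{D/2}\le1/4$. A universal integer $g_0\ge2$ is chosen in Step 3, and a universal constant $\Lambda$ in Step 7. No implied constant below depends on $\Lambda$.

**Step 1: Scales.** For $0\le i\le L$, set

$$
k_i=\lceil K'^2/2^i\rceil,\quad N_i=\lfloor k_i/2\rfloor,\quad\theta_i=I_{k_i}/k_i,\quad g(i)=\lfloor\log_4(i+1)\rfloor,\quad t_i=2^{g(i)}/6 .
$$

Then $N_i\asymp K'^22^{-i}$, $N_i\ge K'/6$, $\theta_{i+1}\ge\tfrac32\theta_i$, and $\sqrt{i+1}/12\le t_i\le\sqrt{i+1}/6$. We call $g(i)$ the *group* of scale $i$.

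Keep only the scales with $\theta_i>0$ whose group lies in one residue class modulo $g_0$. By (1.1), the class can be chosen so that

$$
\Omega:=\sum_{i\text{ kept}}t_iN_i\sqrt{\theta_i}\gtrsim K\Psi .
$$

For each kept scale, Lemma 3.1 gives $N_i$ disjoint blocks of information at least $\theta_i$. Give each of them the weight $t_i\sqrt{\theta_i}$, placed on one of its nodes. Blocks of different scales may overlap.

**Step 2: Regions.** Apply Lemma 3.1 with $\theta_*=\Psi^2/\{\Lambda^2(L+1)\}$. If it yields at least $64K$ blocks, Lemma 4.2 with $N=64K$ gives $\rho_K\lesssim\Lambda/\Psi$, and the proof is complete. Otherwise, deleting at most $128K$ branches leaves components of information less than $\theta_*$.

Separately, visit the nodes of $\mathcal T$ from the tips upwards, and remove a node whenever the weight still attached at or below it exceeds $\Omega/(8K)$. At most $8K$ nodes are removed. Delete their incident branches too.

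At most $152K$ branches have now been deleted. Call the resulting components *regions*. They have the following properties:

- Each region has information less than $\theta_*$.
- The blocks contained in one region weigh at most $\Omega/(8K)$.
- At scale $i$, at most $152K\le N_i/4$ blocks contain a deleted branch.

The tips of a region $R$ induce a rooted binary tree, obtained by pruning dead ends and merging branches in series. Its space of contrasts is $H_R$. Shifts outside $R$ are constant on its tips. We build the hierarchy of Section 3.3 separately in each region with at least two tips. In $S_C$, each merged branch is represented by one of its original branches. Put $x_C=\|x^C\|$.

**Step 3: Weights on the clusters.** We define weights $\gamma_{iC}\ge0$ group by group, in decreasing order of $g$. Put $\Gamma_g(C)=\sum_{i:\,g(i)=g}\gamma_{iC}$, and call $C$ *$g$-loaded* if $\Gamma_g(C)>2^{-g}$. A cluster is *forbidden* for group $g'$ if it is within distance $2Dg$ of a $g$-loaded cluster, for some $g>g'$. Other clusters are *allowed*.

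Fix a scale $i$ of group $g'$ and a region $R$. Let $n_{iR}$ count the blocks of scale $i$ inside $R$ that avoid $S_C$ for every forbidden $C$. We claim that

$$
\sum_{C\subset R\text{ allowed}}\min(x_C^2,\theta_i)\ge n_{iR}\theta_i/10. \tag{4.2}
$$

This is clear if at least $n_{iR}/10$ allowed clusters have $x_C^2>\theta_i$. If not, at least $n_{iR}/2$ of the blocks also avoid $S_C$ for those clusters. By (3.2), the spaces of these blocks are orthogonal to $W_C$ whenever $C$ is forbidden or $x_C^2>\theta_i$. Their total information, which is at least $n_{iR}\theta_i/2$, is therefore at most the sum of the remaining $x_C^2$. This proves (4.2).

Let $\pi_{iR}\in[0,1]$ be the ratio of the right side of (4.2) to its left side, with $0/0=0$. For allowed $C\subset R$ with $x_C>0$, set

$$
\gamma_{iC}=\pi_{iR}\min\big(x_C/\sqrt{\theta_i},\ \sqrt{\theta_i}/x_C\big),
$$

and set $\gamma_{iC}=0$ otherwise. Then

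$$
\sum_{C\subset R}\gamma_{iC}x_C=\frac{n_{iR}\sqrt{\theta_i}}{10},\qquad\sum_C\gamma_{iC}^2\le N_i,\qquad\sum_i\gamma_{iC}\lesssim1. \tag{4.3}
$$

The last bound uses the geometric growth of $\theta_i$.

By (4.3), the number of $g$-loaded clusters is at most $4^g(\sum_{i:\,g(i)=g}\sqrt{N_i})^2\lesssim4^gK'^22^{-4^g}$. The hierarchies have degree at most four, and $N_i\gtrsim K'^22^{-4^{g'+1}}$ in group $g'$. Every kept group $g>g'$ satisfies $g\ge g'+g_0$. So the number of clusters forbidden for $g'$, divided by $N_i$, is

$$
\lesssim\sum_{g\ge g_0}4^{(2D+1)g}\,2^{-3\cdot4^{g-1}},
$$

with a constant that does not depend on $g_0$. Choose $g_0$ so that this ratio is at most $1/20$. The forbidden clusters then exclude at most $N_i/4$ blocks, so $\sum_Rn_{iR}\ge N_i/2$. With $\Omega_R=\sum_it_in_{iR}\sqrt{\theta_i}$, we obtain

$$
\sum_R\Omega_R\ge\Omega/2,\qquad\Omega_R\le\Omega/(8K). \tag{4.4}
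$$

**Step 4: Total influence of the shifts.** We show that, for every $K$-shift vector $u$ and every $\tau>0$,

$$
\sum_{i,C}\gamma_{iC}\,\frac{\tau t_i\|u^C\|}{1+\tau^2t_i^2G_C(u)}\lesssim K. \tag{4.5}
$$

Theorem 3.1, applied in each region, gives at most $14K$ geometric paths in all. It suffices to bound the contribution of one path by a constant. Put $\varphi(z)=\sqrt z/(1+z)$ and $z_j=\tau^2Q_j/36$. By (3.4), this contribution is

$$
\lesssim\sum_g\sum_j\Gamma_g(C_j)\,\varphi(4^gz_j).
$$

Let $j_*$ be the first index with $z_j\le1$, or the last index plus one if there is none. The geometric decay of $Q_j$ gives $\varphi(z_j)\lesssim\lambda^{|j-j_*|/2}$. The same argument applied to $4^gz_j$ gives $\sum_j\varphi(4^gz_j)\lesssim1$ for every $g$. Hence the terms with $\Gamma_g(C_j)\le2^{-g}$ have a bounded sum.

Let $d_g$ be the distance from $j_*$ to the nearest $g$-loaded cluster on the path. Since $\varphi(4^gz)\le2^g\varphi(z)$, the $g$-loaded clusters contribute $\lesssim\min(1,2^g\lambda^{d_g/2})$. By the definition of forbidden clusters, at most one group has $d_g\le Dg$. Every other group contributes $\lesssim2^{-g}$. This proves (4.5).

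**Step 5: The statistic.** Fix an orthonormal basis of each $W_C$. For a cluster with $x_C>0$, let $\psi$ range over the basis vectors of $C$ and of its guards. There are at most six of them. Let $d_\psi$ be the distance from $C$ to the cluster of $\psi$.

Take independent variables $\zeta_\psi$ with the triangular density on $[-1,1]$. Their characteristic function is $\kappa(z)=\{\sin(z/2)/(z/2)\}^2$. For $t>0$, define

$$
\omega=t\Big(\frac{x^C}{x_C}+\sum_\psi2^{-d_\psi/2}\zeta_\psi\psi\Big),\qquad F_{C,t}(y)=\mathbb E_\zeta\big[e^{\|\omega\|^2/2}\sin\langle\omega,y\rangle\big].
$$

Here $\|\omega\|^2\le8t^2$. Averaging over the Gaussian noise gives

$$
\mathbb E\,F_{C,t}(y+E)=\sin\big(t\langle x^C,y\rangle/x_C\big)\prod_\psi\kappa\big(t2^{-d_\psi/2}\langle\psi,y\rangle\big). \tag{4.6}
$$

The product suppresses a cluster whenever it, or one of its guards, carries a large coefficient. For $\tau\in\{1,\frac12,\frac14,\dots\}$, put

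$$
F_\tau=\sum_{i,C}\gamma_{iC}F_{C,\tau t_i}.
$$

**Step 6: Its mean.** Let $u$ be the true shift vector, and let $\tau|b|\le2\Lambda/\Psi$. Use (4.6) with $y=bx+u$ and $t=\tau t_i$. Since $\tau t_i|b|\sqrt{\theta_*}\le1/3$, the term $bx$ moves each argument in (4.6) by at most $1/3$.

In a region without shifts, (4.6) therefore has the sign of $b$, and its absolute value is at least $0.9\,t|b|x_C$. In any region, we can use $0\le\kappa\le1$ and $\kappa(z+\epsilon)\lesssim1/(1+z^2)$ for $|\epsilon|\le1/3$. The absolute value of (4.6) is thus at most

$$
t|b|x_C+O\Big(\frac{t\|u^C\|}{1+t^2G_C(u)}\Big).
$$

At most $K$ regions contain shifts. By (4.4), their total weight is at most $\Omega/8$, and that of the other regions is at least $3\Omega/8$. Combining this with (4.3) and (4.5), we find universal constants $a_1,A_1>0$ such that

$$
|\mathbb EF_\tau(u+E)|\le A_1K,\qquad|\mathbb EF_\tau(bx+u+E)|\ge a_1\tau|b|K\Psi-A_1K. \tag{4.7}
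$$

**Step 7: Its fluctuations.** The component of $\nabla F_{C,t}$ in $W_{C'}$ vanishes unless $C'$ is $C$ or a guard of $C$. In those cases its norm is at most $3te^{4t^2}2^{-d(C,C')/2}$. By (3.3), (4.3) and the Cauchy–Schwarz inequality, we have everywhere

$$
\|\nabla F_\tau\|\lesssim\tau\sum_it_ie^{(i+1)/9}\sqrt{N_i}\lesssim\tau K .
$$

Differentiating in the direction $x$ adds a factor $|\langle\omega,x\rangle|\le\tau\Psi/\Lambda$ to this bound.

Let $X_\tau(b)$ be $F_\tau(bx+u+E)$ minus its mean. The Gaussian Poincaré inequality, $\operatorname{Var}f(E)\le\mathbb E\|\nabla f(E)\|^2$, gives $\mathbb E|X_\tau(0)|\lesssim\tau K$ and $\mathbb E|X'_\tau(b)|\lesssim\tau^2K\Psi/\Lambda$. Integrating over $b$,

$$
\mathbb E\sup_{\tau|b|\le2\Lambda/\Psi}|X_\tau(b)|\lesssim\tau K .
$$

These bounds are summable over $\tau$. By Markov's inequality, there is a universal $A_2$ such that, with probability at least $0.95$, all these suprema are at most $A_2K$.

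Put $A_3=A_1+A_2$ and $\Lambda=2A_3/a_1$. Let $\hat\beta$ be any $z$ such that $|F_\tau(Y-zx)|\le A_3K$ for all $\tau$, and $0$ if there is none. On the event above, $z=\beta$ qualifies by (4.7). If $|\beta-z|>\Lambda/\Psi$, some $\tau$ satisfies $\Lambda/\Psi<\tau|\beta-z|\le2\Lambda/\Psi$. For that $\tau$, (4.7) gives

$$
|F_\tau(Y-zx)|>a_1\Lambda K-A_3K=A_3K,
$$

so $z$ does not qualify. Hence $|\hat\beta-\beta|\le\Lambda/\Psi$. ∎

### 4.4 A Distribution-Free Interval

A sign test on the blocks of Lemma 3.1 is much simpler and needs weaker assumptions. It extends the method of pairwise comparisons by replacing pairs of tips with subtrees. Given $N$ branch-disjoint blocks of information at least $\theta$, let

$$
\mathcal I=\Big\{b:\ \min\big(\#\{B:\hat\beta_B\le b\},\ \#\{B:\hat\beta_B\ge b\}\big)\ge\tfrac N2-K-\tfrac32\sqrt N\Big\}.
$$

**Proposition 4.1.**

*(i) Replace $\sigma E$ in (2.1) by $\sum_e\varepsilon_eT_e$, where the $\varepsilon_e$ are independent and symmetric about zero, with arbitrary unknown laws. Allow the $K$ shifts to depend on $\varepsilon$. Then $\mathbb P(\beta\in\mathcal I)\ge0.97$.*

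*(ii) In model (2.1), suppose that $\Psi_{MK}>0$. The blocks can be chosen from the tree, $x$ and $K$ so that, with probability at least $0.97$,*

$$
\sup_{b\in\mathcal I}|b-\beta|\lesssim\sigma(\log2K)^{3/2}/\Psi_{MK}.
$$

*Proof.* (i) Without shifts, the $\hat\beta_B$ are independent and symmetric about $\beta$. By Hoeffding's inequality, each of the two counts at $b=\beta$ falls below $N/2-\frac32\sqrt N$ with probability at most $e^{-4.5}$. The shifts alter at most $K$ of the estimates.

(ii) Suppose $N\ge64K$, and put $\eta=2K/N+3/\sqrt N\le0.41$ and $r=4.5\,\eta\sigma/\sqrt\theta$. A standard normal variable lies in $[0,z]$ with probability at least $0.238z$ when $0\le z\le2$. So an unshifted estimate is at least $\beta+r$ with probability less than $1/2-\eta$. By Hoeffding's inequality, except with probability $e^{-4.5}$, the number of estimates at least $\beta+r$ is less than

$$
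K+N(\tfrac12-\eta)+\tfrac32\sqrt N=\tfrac N2-K-\tfrac32\sqrt N .
$$

The same holds at $\beta-r$. Thus $\mathcal I\subset[\beta-r,\beta+r]$ with probability at least $0.97$.

With $N=N_i$ and $\theta=\theta_i$ as defined in Step 1, we get $r\lesssim\sigma/\sqrt{2^{-i}I_{k_i}}$. For the best $i$ in $\{0,\dots,L\}$, this denominator is at least $\Psi_{MK}/(L+1)^{3/2}$. ∎

**Remark 4.2.** By (i), coverage is preserved under wrong branch lengths, unknown rates that vary across branches, and symmetric heavy-tailed increments. On an ultrametric tree it is also preserved under a wrong selection strength.

## 5 Case Studies

### 5.1 When Shifts Cost Only a Constant Factor

**Corollary 5.1.** *Consider any sequence of binary trees and non-constant predictors in model (2.1), with $K\to\infty$. Then $\rho_K=O(\sigma/\sqrt{I_0})$ if and only if, for some $a>0$, eventually $I_{\lceil aK^2\rceil}\ge aI_0$.*

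*Proof.* Under the condition, fix $i$ with $M^22^{-i}\le a$. The term of index $i$ in $\Psi_{MK}$ is eventually at least a constant times $\sqrt{I_0}$.

Conversely, the lower bound of Theorem 4.1 forces $\Psi_K\ge a'\sqrt{I_0}$ for some $a'>0$. For a large fixed $i_0$, the terms with $i>i_0$ sum to at most $a'\sqrt{I_0}/2$. So $I_{\lceil K^2/2^{i_0}\rceil}$ is at least a constant times $I_0$. ∎

There are thus two thresholds. The slope is identifiable when the predictor cannot be reproduced by $2K$ shifts. It is estimated at the usual rate only when the predictor resists a number of shifts of order $K^2$.

### 5.2 A Continuous Predictor

Put $r(K,s)=K/\{s\sqrt{\log(1+K^2/s)}\}$. This is of order $s^{-1/2}$ for $K\le\sqrt s$. We use the following bound, valid for every integer $k\ge MK$:

$$
\Psi_{MK}\gtrsim\frac{\s
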